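# Goh and Legendre–Clebsch conditions on the moving faces of an arbitrary control set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angrisani and Rampazzo gave Goh and Legendre–Clebsch conditions for control-affine problems whose optimal control can be displaced both ways along fixed coordinate directions. We remove this hypothesis. For an $L^1$-local minimizer, an arbitrary control set $U$ and a target with a Boltyanski cone, one multiplier satisfies such conditions, at almost every time, in all directions of the smallest face of $\operatorname{co}\overline U$ containing the control. The conditions of step 2 require $C^1$ vector fields. For $C^2$ vector fields and any number of inputs we prove a condition of step 3, whose usual form can fail when the face rotates. Although the face is merely measurable in time, optimality forces the existence of a correction term. The corrected quadratic form is nonnegative, and it dominates the triple brackets of the controlled fields along closed curves, with an optimal constant.

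## 1. Introduction

Consider the minimization of $\Psi(x(T))$ over the solutions of
$$\dot x=f(x)+\sum_{i=1}^m g_i(x)u^i,\qquad u(t)\in U,\qquad x(0)=\hat x,\qquad x(T)\in\mathfrak T .$$
Let $(\bar u,\bar x)$ be a minimizer, and write $g_v:=\sum_i v^ig_i$ and $F_t:=f+g_{\bar u(t)}$. The classical higher order tests [8, 10] require that an adjoint map $p$ of the Maximum Principle also satisfy, along $\bar x$,
$$p(t)\cdot[g_v,g_w]=0,\qquad p(t)\cdot[F_t,g_v]=0, \tag{1.1}$$
$$p(t)\cdot[g_v,[F_t,g_v]]\ge0 . \tag{1.2}$$
They are derived under the hypothesis

**(S)** $\bar u(t)$ lies in the interior of $U$ for almost every $t$.

Two relaxations of (S) are closest to our subject. Frankowska and Tonon [7] obtain conditions on tangent subspaces when $U$ is a convex polytope or has a smooth boundary, assuming calmness if the end-point is constrained. Angrisani and Rampazzo [4] allow any $U$ and any target with a Boltyanski cone. They assume that $\bar u$ is *$i$-balanced*: on a left neighbourhood of almost every time, $\bar u+\alpha\mathbf e_i$ and $\bar u-\beta\mathbf e_i$ take values in $U$ for some $\alpha,\beta>0$. Their theorem gives conditions of type (1.1) for the balanced indices, and one of type (1.2) when $m=1$.

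In another direction, for controls interior to a convex set, Dmitruk strengthened (1.2) to an inequality along closed curves which involves the shape of $U$. See [6], where related work of Milyutin is also described.

Here we assume nothing about $U$ or about the position of $\bar u$. Let $V(t)$ be the space of directions of the smallest face of $\operatorname{co}\overline U$ containing $\bar u(t)$. For $C^1$ vector fields we prove (1.1) on $V(t)$. Inequality (1.2), however, can fail on $V(t)$. For $C^2$ vector fields we show that the limit
$$\mathcal R_t(v,w)=\lim_{s\to t,\ V(s)\ni w'\to w}\frac{p(t)\cdot[g_v,g_{w'}](\bar x(t))}{s-t},\qquad v,w\in V(t),$$
exists once a null set of times is discarded. Adding $\mathcal R_t(v,v)$ to the left side of (1.2) makes that inequality true, together with its strengthening of Dmitruk's type. We also obtain a Goh condition which couples the faces visited at two different times.

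Rotating faces occur, for instance, in problems with an $L^1$ cost [2]. If $V(t)$ has a smooth frame, the corrected form of (1.2) is what the classical test gives in that frame. In our theorem $V(\cdot)$ is only measurable, and the existence of $\mathcal R_t$ is a conclusion.

The difficulty is that a loop of duration $\varepsilon$ run along rough faces may enclose an area much larger than $\varepsilon^3$, the size of the terms of step 3. We therefore separate sets at a fixed small scale and extract a monotone family of quadratic forms from the resulting approximate multipliers. Such families are classical for nonnegative quadratic functionals [9, 11] and in the symplectic theory of the second variation [1].

Section 2 contains the main result, Theorem 2.3, and examples. In Section 3 we construct the variations and state their properties in Theorem 3.3. Section 4 concerns the approximation of solutions. Theorem 3.3 is proved in Section 5, and Theorem 2.3 in Section 6.

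### 1.1. Remarks on the notation

**Lie brackets.** We set $[X,Y]:=DY\cdot X-DX\cdot Y$. A vector field multiplied by $p(t)$ is evaluated at $\bar x(t)$.

**Cones.** $C^\perp$ is the set of covectors that are nonpositive on $C$.

**Quadratic forms.** For a symmetric bilinear form $W$ we write $W(\zeta):=W(\zeta,\zeta)$. A family $(W_s)$ is *nondecreasing* if $W_s-W_t\ge0$ for $s\ge t$. Its entries then have bounded variation, so Lebesgue's differentiation theorem and Helly's selection theorem apply.

## 2. The main result

We call (P) the problem stated in the Introduction. The fields $f,g_1,\dots,g_m$ and the cost $\Psi$ are of class $C^1$ on $\mathbb R^n$. The sets $U\subseteq\mathbb R^m$ and $\mathfrak T\subseteq\mathbb R^n$ are arbitrary. A *process* $(u,x)$ consists of a control $u\in L^1([0,T],U)$ and the corresponding solution with $x(0)=\hat x$. It is *feasible* if $x(T)\in\mathfrak T$.

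**Definition 2.1.** As in [4], a feasible process $(\bar u,\bar x)$ is a *local weak minimizer* if $\Psi(\bar x(T))\le\Psi(x(T))$ for all feasible $(u,x)$ with $\|u-\bar u\|_1$ small enough.

**Definition 2.2.** Let $K:=\operatorname{co}\overline U$. The space of *two-sided directions* at $t$ is
$$V(t):=\{v\in\mathbb R^m:\ \bar u(t)\pm\delta v\in K\text{ for some }\delta>0\}.$$
A *cycle* at $t$ is a Lipschitz curve $y:[0,1]\to V(t)$ with $y(0)=y(1)=0$ and $\bar u(t)+\dot y\in K$ almost everywhere.

**Theorem 2.3 (A higher order maximum principle on moving faces).** *Let $(\bar u,\bar x)$ be a local weak minimizer of* (P), *and let $C$ be a Boltyanski approximating cone to $\mathfrak T$ at $\bar x(T)$ (Definition 6.1). Then there are $p\in AC([0,T],(\mathbb R^n)^*)$ and $\lambda\ge0$ with the following properties.*

**i)** (Non-triviality) $(p,\lambda)\ne(0,0)$.

**ii)** (Adjoint equation) $\dot p(t)=-p(t)\cdot DF_t(\bar x(t))$ *for a.e.* $t$.

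**iii)** (Non-transversality) $p(T)\in-\lambda D\Psi(\bar x(T))-C^\perp$.

**iv)** (Maximum condition) $p(t)\cdot g_{\bar u(t)}=\max_{u\in U}p(t)\cdot g_u$ *for a.e.* $t$.

**v)** (Goh condition) $p(t)\cdot[g_v,g_w]=0$ *for a.e. $t$ and all $v,w\in V(t)$.*

**vi)** (Legendre–Clebsch condition of step 2) $p(t)\cdot[F_t,g_v]=0$ *for a.e. $t$ and all $v\in V(t)$.*

*If $f,g_1,\dots,g_m$ are of class $C^2$ near $\bar x([0,T])$, then $(p,\lambda)$ can be chosen so that the following properties hold as well, for some finite set $S$ and some set $\Lambda\subseteq\,]0,T[$ of full measure.*

**vii)** (Two-time Goh condition) *For each compact interval $J\subset\,]0,T[\,\setminus S$ there is a nondecreasing $\mu:J\to\mathbb R$ such that*
$$|p(t)\cdot[g_v,g_w]|\le|\mu(s)-\mu(t)|\,|v|\,|w|\qquad\forall s,t\in J\cap\Lambda,\ v\in V(t),\ w\in V(s).$$

**viii)** (Rotation form) *For each $t\in\Lambda$ there is a unique bilinear form $\mathcal R_t$ on $V(t)$ such that*
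$$\mathcal R_t(v,w)=\lim_{k\to\infty}\frac{p(t)\cdot[g_v,g_{w_k}]}{s_k-t}$$
*whenever $v,w\in V(t)$, $s_k\to t$ in $\Lambda\setminus\{t\}$ and $V(s_k)\ni w_k\to w$.*

**ix)** (Legendre–Clebsch condition of step 3) *For each $t\in\Lambda$ the form*
$$\mathcal L_t(v,w):=p(t)\cdot[g_v,[F_t,g_w]]+\mathcal R_t(v,w)$$
*is symmetric and nonnegative on $V(t)$. Moreover, every cycle $y$ at $t$ satisfies*
$$\int_0^1\mathcal L_t(y(r))\,dr\ \ge\ \frac23\int_0^1p(t)\cdot[g_{y(r)},[g_{y(r)},g_{\dot y(r)}]]\,dr. \tag{2.1}$$

**Remark 2.4.** If $w(s)\in V(s)$ is differentiable at $t\in\Lambda$, then $\mathcal R_t(v,w(t))=p(t)\cdot[g_v,g_{\dot w(t)}]$. If a fixed $w$ belongs to $V(t)$ on a measurable set of times, then $\mathcal R_t(\cdot,w)=0$ a.e. on that set. In particular $\mathcal R_t=0$ a.e. when $V(\cdot)$ takes countably many values, as it does for polyhedra and for closed countable sets $U$.

**Remark 2.5.** If $\bar u$ is $i$-balanced a.e., the set $\{t:\mathbf e_i\notin V(t)\}$ has left density zero almost everywhere, so it is null. By Remark 2.4, Theorem 2.3 then gives the conclusions of the main theorem of [4]. Relations not containing $\bar u$ extend to all $t$ by continuity. Two of those conclusions need correction, however.

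(a) Condition vi) is stated in [4] with $f$ in place of $F_t$. By v), the two versions agree if $\bar u(t)\in V(t)$, for instance when all indices are balanced. In general $F_t$ is needed. Take $U=[-1,1]\times\{1\}$, $g_1=\partial_1$, $g_2=-f=x_1\partial_2$, $\Psi=x_2$ and $\mathfrak T=\mathbb R^2$. The control $(0,1)$ is optimal and $1$-balanced, but $p\cdot[f,g_1]=-\lambda\neq0$.

(b) The inequality of step 3 appears in [4] with the opposite sign. The correct one is (1.2). For $\dot x_1=u\in[-1,1]$, $\dot x_2=x_1^2$, $\hat x=0$, $\Psi=x_2$ and $\mathfrak T=\mathbb R^2$, the optimal control $0$ gives $p\cdot[g,[f,g]]=2\lambda>0$.

**Corollary 2.6.** *In the $C^2$ case, let $t\in\Lambda$ and $\bar u(t)\pm v,\ \bar u(t)\pm w\in K$. Then*
$$|p(t)\cdot[g_v,[g_v,g_w]]|\le\Big(1+\frac1{3r}\Big)\mathcal L_t(v)+\Big(r+\frac{2r^2}3\Big)\mathcal L_t(w)\qquad\forall r>0 .$$

*Proof.* Inequality (2.1) is invariant under $y\mapsto ky(\cdot/k)$, so it holds on time intervals of any length. Take $y=y_1v+y_2w$, where $(y_1,y_2)$ runs at unit speed along the boundary of $[0,1]\times[-r,r]$, in either sense. The left side equals $(\frac23+2r)\mathcal L_t(v)+(2r^2+\frac43r^3)\mathcal L_t(w)$. By Green's formula the right side equals $\pm2r\,p(t)\cdot[g_v,[g_v,g_w]]$. ∎

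### 2.1. Worked out examples

In all three examples $n=3$, $T=1$, $\hat x=0$, $\Psi=x_3$ and $C=\mathfrak T$. Conditions i)–iv) force $p=(0,0,-1)$ up to a positive factor. Superscripts on $u$ denote components.

**Example 2.7 (The rotation form is needed).** Let $U=\{r(1,\vartheta,\vartheta^2):0\le r\le2,\ |\vartheta|\le2\}$, $\mathfrak T=\{x_2=0\}$, $N>0$, and
$$\dot x_1=1,\quad\dot x_2=u^1-1,\quad\dot x_3=N(u^3-2x_1u^2+x_1^2u^1)-2\beta x_2(u^2-x_1)+\alpha x_2^2 .$$
Take $\bar u(t)=(1,t,t^2)$, so that $\bar x(t)=(t,0,0)$. On $U$ we have $u^3-2tu^2+t^2u^1=r(\vartheta-t)^2$, whence $V(t)=\mathbb R\bar u(t)$. For $v=\bar u(t)$ one computes
$$p\cdot[g_v,[F_t,g_v]]=2\alpha,\qquad p\cdot[g_v,g_{\bar u(s)}]=2\beta(s-t),\qquad\mathcal L_t(v)=2(\alpha+\beta).$$
Since $u^2-t=r(\vartheta-t)+t\dot x_2$, every feasible process satisfies
$$x_3(1)=\int_0^1\!\big(Nr(\vartheta-t)^2-2\beta x_2r(\vartheta-t)+(\alpha+\beta)x_2^2\big)dt\ge\Big(\alpha+\beta-\frac{2\beta^2}N\Big)\int_0^1x_2^2\,dt .$$
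So $\bar u$ is a global minimizer if $\alpha+\beta>0$ and $N$ is large, while ix) excludes it if $\alpha+\beta<0$. For $(\alpha,\beta,N)=(-1,2,8)$ it is optimal and violates (1.2). For $(\alpha,\beta)=(1,-2)$ it satisfies i)–vi) and the strict form of (1.2), yet it is not a local weak minimizer.

**Example 2.8 (Rough faces).** Let $U=\{(r,r\vartheta,\vartheta,\vartheta^2):|r|,|\vartheta|\le1\}$, $\mathfrak T=\mathbb R^3$, and
$$\dot x_1=u^1,\qquad\dot x_2=u^2,\qquad\dot x_3=x_1^2+x_2^2+\beta x_1u^2 .$$
For any measurable $\vartheta(\cdot)$ with values in $[-1,1]$, the control $\bar u=(0,0,\vartheta,\vartheta^2)$ satisfies i)–vi). The space $V(t)$ is spanned by $v(t)=(1,\vartheta(t),0,0)$.

If $\beta=0$, then $\bar u$ is optimal, so the faces of a minimizer need not be more than measurable. If $\beta\ne0$, then $p\cdot[g_{v(t)},g_{v(s)}]=\beta(\vartheta(t)-\vartheta(s))$. Thus vii) and viii) do not follow from i)–vi).

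**Example 2.9 (The constant in (2.1) is optimal).** Let $U=\{(0,0)\}\cup\{-1,1\}^2$, $\mathfrak T=\{x_1=x_2=0\}$, and
$$\dot x_1=u^1,\qquad\dot x_2=u^2,\qquad\dot x_3=x_1^2+x_2^2+\beta x_1^2u^2 .$$
The control $\bar u=0$ is not $i$-balanced for any $i$, but $V(t)=\mathbb R^2$. Here $\mathcal L_t(v)=2|v|^2$ and $p\cdot[g_1,[g_1,g_2]]=-2\beta$. Corollary 2.6 with $r=\frac12$ excludes $\bar u$ for $\beta>\frac73$, whereas $\bar u$ is clearly optimal for $\beta=1$.

For a feasible process, $2x_3(1)$ is the difference of the two sides of (2.1) with $y=(x_1,x_2)$. Hence (2.1) is also sufficient in this example. At the largest $\beta$ for which it holds, $\bar u$ is optimal, and (2.1) fails if $\frac23$ is replaced by any larger number.

## 3. Variations

We treat the $C^1$ case and the $C^2$ case in parallel. Set $\varpi(s):=1+|\bar u(s)|$.

### 3.1. Moving coordinates

Let $\Phi$ solve $\dot\Phi=-\Phi\,DF_s(\bar x(s))$ with $\Phi(T)=\mathrm{Id}$. In the $C^1$ case put $\Phi_2:=0$. In the $C^2$ case let the symmetric bilinear map $\Phi_2(s)$ solve
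$$\dot\Phi_2(h,h)=-2\Phi_2(DF_s\,h,h)-\Phi\,D^2F_s(h,h),\qquad\Phi_2(T)=0,$$
with the derivatives of $F_s$ taken at $\bar x(s)$. Near $\bar x(s)$ we use the coordinates
$$z=\psi_s(x):=\Phi(s)h+\tfrac12\Phi_2(s)(h,h),\qquad h=x-\bar x(s).$$
The system driven by $\bar u+v$ becomes
$$\dot z=\hat F_s(z)+(\psi_{s*}g_{v(s)})(z),\qquad \hat F_s\circ\psi_s=\partial_s\psi_s+D\psi_s\,F_s. \tag{3.1}$$
By the choice of $\Phi$ and $\Phi_2$, we have $\hat F_s(z)=\varpi(s)\,o(|z|)$ in the $C^1$ case and $\hat F_s(z)=\varpi(s)\,o(|z|^2)$ in the $C^2$ case, uniformly in $s$.

Let $A_s(v)$, $B_s(v)$ and, in the $C^2$ case, $G_s(v)$ be the value and the first two derivatives of $\psi_{s*}g_v$ at $0$. They are linear in $v$ and continuous in $s$. Put
$$\mathbb Y:=\mathbb R^n\times\mathbb R^{n\times n},\qquad n':=\dim\mathbb Y,\qquad X_sv:=(A_s(v),B_s(v)),$$
and define $\{(\xi,\eta),(\xi',\eta')\}:=\eta'\xi-\eta\xi'$. By invariance of the Lie bracket,
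$$\{X_sv,X_sw\}=\Phi(s)[g_v,g_w](\bar x(s)). \tag{3.2}$$

In the $C^2$ case $X_s$ is absolutely continuous, and $\partial_s(\psi_{s*}g_w)+[\hat F_s,\psi_{s*}g_w]=\psi_{s*}[F_s,g_w]$. The second term vanishes at $0$ together with its first derivative. Therefore
$$\{X_sv,\dot X_sw\}=\Phi(s)[g_v,[F_s,g_w]](\bar x(s))\qquad\text{for a.e. }s. \tag{3.3}$$
Moreover, if $y$ is a closed Lipschitz curve in $\mathbb R^m$, then
$$\int\Big(\tfrac12G_t(\dot y)(A_t(y),A_t(y))-B_t(y)B_t(\dot y)A_t(y)\Big)=\frac13\int\Phi(t)[g_y,[g_y,g_{\dot y}]](\bar x(t)). \tag{3.4}$$
Indeed, omitting $t$, the last integrand is
$$G(\dot y)(Ay,Ay)-G(y)(A\dot y,Ay)+B(\dot y)B(y)Ay+B(y)B(y)A\dot y-2B(y)B(\dot y)Ay,$$
and the derivatives of $G(y)(Ay,Ay)$ and $B(y)B(y)Ay$ have zero integral.

### 3.2. Control variations

For a bounded measurable $v:[0,T]\to\mathbb R^m$ set
$$Y(s)=(\xi(s),\eta(s)):=\int_0^sX_rv(r)\,dr .$$
We call $v$ *closed* if $Y(T)=0$. For closed $v$ let
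$$\mathcal Q(v):=\int_0^TB_s(v)\xi\,ds=\frac12\int_0^T\{Y,\dot Y\}\,ds .$$
In the $C^1$ case put $\mathcal J:=\mathcal Q$ and $\gamma(v):=\int\varpi|Y|$. In the $C^2$ case put
$$\mathcal C(v):=\int_0^T\Big(\tfrac12G_s(v)(\xi,\xi)-\eta B_s(v)\xi\Big)ds,\qquad\mathcal J:=\mathcal Q+\mathcal C,\qquad\gamma(v):=\int_0^T\varpi|Y|^2ds .$$
Then
$$\mathcal C(v)=O(\|v\|_\infty\gamma(v)). \tag{3.5}$$
All these functionals are additive on closed variations supported in disjoint intervals.

For $R\in\mathbb N$ let $K_R$ be the convex hull of $\{u\in\overline U:|u|\le R\}$. These compact sets increase to $K$.

**Definition 3.1.** Let $I\subseteq[0,T]$ be a compact interval and $\kappa,\sigma>0$. A vector $z\in\mathbb R^n$ belongs to $\mathcal D(I;R,\kappa,\sigma)$ if there exist

- a measurable *weight* $\theta:[0,T]\to[0,1]$, vanishing outside $\{s\in I:\bar u(s)\in K_R\}$, with $\int\theta\le\kappa$, and
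- an $L^1$-continuous path $(v_\alpha)_{\alpha\in[0,1]}$ of closed variations, which vanish where $\theta=0$ and satisfy $\bar u+v_\alpha/\theta\in K_R$ where $\theta>0$,

such that
$$\gamma(v_\alpha)\le\sigma,\qquad|\mathcal J(v_\alpha)-\alpha\sigma z|\le\kappa\sigma\qquad\forall\alpha\in[0,1].$$

No bound is imposed on $|z|$. This is what allows for the large areas mentioned in the Introduction.

### 3.3. Variation builders

Let $\Pi(s)$ be the orthogonal projection onto $V(s)$. It is measurable, because $\Pi(s)w$ is the limit, as $R\to\infty$, of the point nearest to $w$ in the compact convex set $\{v:\bar u(s)\pm v/R\in K_R\}$. The measurable sets
$$E_R:=\{s:\ \bar u(s)+\Pi(s)w/R\in K_R\ \text{ whenever }|w|\le1\}$$
increase to $[0,T]$.

Let $y$ be a cycle, extended with period $1$, and let $E$ be a measurable set. Given $\rho$, $\ell>0$ and $c\in\mathbb R^N$, define
$$v(s):=c_j\mathbf 1_E(s)\,\Pi(s)\,\dot y\Big(\frac{s-\rho}\ell\Big)\quad\text{on }[\rho+(j-1)\ell,\rho+j\ell[,\quad j=1,\dots,N, \tag{3.6}$$
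and $v:=0$ outside the *block* $[\rho,\rho+N\ell]$. Closedness of $v$ amounts to $n'$ homogeneous linear equations for $c$.

We need three finite-dimensional facts. The first two use the vertex argument behind the Shapley–Folkman lemma. The third is a crude version of the semidefinite relaxation bound of [12].

**Lemma 3.2.**

(a) *Let $0<\tau<1$, $N\ge(n'+2)/\tau^2$ and $a_1,\dots,a_N\ge0$. Any $n'$ homogeneous linear equations have a solution $c\in[-\tau,1]^N$ with*
$$\sum c_j^2a_j\le\tau\sum a_j,\qquad\sum c_j^3\ge(1-3\tau)\tau N .$$

(b) *Given $z_1,\dots,z_k\in\mathbb R^n$, there are continuous $\alpha_j:[0,1]\to[0,1]$ with $\sum\alpha_j(\alpha)z_j=\alpha\sum z_j$ such that, for each $\alpha$, at most $n+1$ of the numbers $\alpha_j(\alpha)$ differ from $0$ and $1$.*

(c) *Let a quadratic form $H$ on a subspace of $\mathbb R^N$ satisfy $H(c)\le M\max_ic_i^2$, where $M\ge0$. Then $H(c)\le\sum m_ic_i^2$ on that subspace, for some $m_i\ge0$ with $\sum m_i=M\sqrt{3N}$.*

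*Proof.* (a) Add the equations $\sum c_j=0$ and $\sum c_ja_j=0$, and take a vertex $c$ of the polytope of solutions in $[-\tau,1]^N$. The first inequality follows from $c_j^2\le(1-\tau)c_j+\tau$.

At most $n'+2$ coordinates lie in $]-\tau,1[$, and $\sum(c_j+\tau)=\tau N$. So at least $\tau N/(1+\tau)-n'-2$ coordinates equal $1$. Since $c_j^3\ge-\tau^3$ for all $j$, the second inequality follows.

(b) The polytope $\{(\alpha,\alpha_1,\dots,\alpha_k)\in[0,1]^{k+1}:\sum(\alpha_j-\alpha)z_j=0\}$ has the vertex $0$ and contains $(1,\dots,1)$. Hence there is a path of edges from $0$ along which $\alpha$ increases strictly to $1$. A point on an edge has at most $n+1$ coordinates in $]0,1[$.

(c) Let $\Sigma\ge0$ be a matrix of trace one with range in the subspace, and let $c$ be a centred Gaussian vector with covariance $\Sigma$. Then
$$\mathbb E H(c)\le M\Big(\sum_i\mathbb Ec_i^4\Big)^{1/2}\le M\sqrt{3N}\max_i\Sigma_{ii}.$$
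Apply the minimax theorem to the function $\mathbb EH(c)-\sum m_i\Sigma_{ii}$, which is affine in each of $\Sigma$ and $(m_i)$. ∎

The next theorem describes limits of covectors that are almost nonpositive on the sets $\mathcal D$.

**Theorem 3.3.** *Let $0<\kappa_\nu\le\nu^{-2}$, $\varepsilon_\nu:=\kappa_\nu^{16}$ and $\sigma_\nu:=\varepsilon_\nu^{11/4}$. Let $q_\nu\to q$ be unit covectors, and let $]a,b[\,\subseteq[0,T]$. Assume that, for each compact interval $I\subset\,]a,b[$ and all large $\nu$,*
$$q_\nu\cdot z\le1/\nu\qquad\forall z\in\mathcal D(I;\nu,\kappa_\nu,\sigma_\nu). \tag{3.7}$$
*Put $\omega:=q\cdot\{\cdot,\cdot\}$ and $p(t):=q\,\Phi(t)$.*

**1)** *In the $C^1$ case, $p(t)\cdot[g_v,g_w]=0$ for a.e. $t\in\,]a,b[$ and all $v,w\in V(t)$.*

**2)** *In the $C^2$ case there is a finite set $S'$ with the following property. For each compact interval $J\subset\,]a,b[\,\setminus S'$ there are a subspace $\mathbb F\subseteq\mathbb Y$ and a nondecreasing family $(W_s)_{s\in J}$ of quadratic forms on $\mathbb F$ such that, for a.e. $s\in J$, one has $X_sV(s)\subseteq\mathbb F$ and*
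$$\omega(\zeta,X_sw)=2W_s(\zeta,X_sw)\qquad\forall\zeta\in\mathbb F,\ w\in V(s). \tag{3.8}$$

**3)** *This family can be chosen so that, for a.e. $t\in J$ and every cycle $y$ at $t$,*
$$\int_0^1\dot W_t(X_ty)\,dr\ge\frac23\int_0^1p(t)\cdot[g_y,[g_y,g_{\dot y}]]\,dr. \tag{3.9}$$

The proof is given in Section 5.

## 4. Approximation of solutions

The end-point map $\mathcal E:u\mapsto x(T)$ is defined and of class $C^1$ on a ball of $L^1([0,T],\mathbb R^m)$ centred at $\bar u$. The corresponding trajectories remain in a compact set, and $D\mathcal E(\bar u)w=\int_0^TA_s(w(s))\,ds$.

**Lemma 4.1.** *Fix $R$. For closed $v$ with $\|v\|_\infty\le2R$,*
$$\mathcal E(\bar u+v)=\bar x(T)+\mathcal J(v)+o(\gamma(v))\qquad\text{uniformly as }\|v\|_1\to0 .$$

*Proof.* Let $z$ solve (3.1) with $z(0)=0$, and put $r:=z-\xi$. Then $\mathcal E(\bar u+v)-\bar x(T)=z(T)=r(T)$. Note that $\|z\|_\infty$, $\|Y\|_\infty$ and $\|v\|_2$ tend to $0$.

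In the $C^1$ case, $\dot r=B(v)\xi+B(v)r+\varpi\,o(|\xi|+|r|)$. Gronwall's lemma gives $\|r\|_\infty=O(\gamma)$. Integration then gives $r(T)=\mathcal Q(v)+o(\gamma)$.

In the $C^2$ case,
$$\dot r=B(v)\xi+B(v)r+\tfrac12G(v)(z,z)+\varpi\,o(|z|^2).$$
The inequalities of Gronwall and Cauchy–Schwarz give
$$\|r\|_\infty=O\big((\|v\|_2+\|z\|_\infty)\sqrt\gamma\big)=o(\sqrt\gamma).$$
Hence $\int\varpi|z|^2=O(\gamma)$, and
$$r(T)=\mathcal Q(v)+\int\dot\eta\,r+\frac12\int G(v)(\xi,\xi)+o(\gamma).$$
Finally, $\eta(0)=\eta(T)=0$ yields
$$\int\dot\eta\,r=-\int\eta\,\dot r=-\int\eta B(v)\xi+O\big(\|\eta\|_2\|v\|_2\|r\|_\infty+\|\eta\|_\infty\gamma\big),$$
and the remainder is $o(\gamma)$. ∎

The next statement is the classical chattering lemma with parameters.

**Lemma 4.2.** *Let $u_0,\dots,u_k\in L^1([0,T],U)$. Let $\pi_i(e,\cdot)\ge0$ have sum $1$ and depend $L^1$-continuously on $e\in[-1,1]^n$. Suppose that $\sum_i\int\pi_i|u_i-\bar u|\le r$ for all $e$, with $r>0$ small. Then there are $L^1$-continuous families of $U$-valued controls $\tilde u_e$, with $\|\tilde u_e-\bar u\|_1\le2r$, for which $\sup_e|\mathcal E(\tilde u_e)-\mathcal E(\sum_i\pi_i(e,\cdot)u_i)|$ is arbitrarily small.*

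*Proof.* Divide $[0,T]$ into $N$ equal intervals $I$. Split each $I$ into consecutive pieces of lengths $\int_I\pi_i(e,s)\,ds$, and use $u_i$ on the $i$-th piece. The resulting control depends continuously on $e$.

If $N\to\infty$ and $e_N\to e$, the indicator of the union of the $i$-th pieces converges weakly$^*$ to $\pi_i(e,\cdot)$. So the controls converge weakly in $L^1$ to $\sum\pi_iu_i$, and their distances from $\bar u$ converge to $\sum\int\pi_i|u_i-\bar u|$. The controls are dominated by $\sum|u_i|$, so the trajectories converge, by the Arzelà–Ascoli theorem and uniqueness. Compactness of the cube makes these convergences uniform in $e$. ∎

## 5. Proof of Theorem 3.3

We drop the index $\nu$ from $\kappa,\varepsilon,\sigma$, and always take $\nu$ large. Constants denoted by $M$, or implied by $O(\cdot)$, do not depend on $\nu$. We write $\mathcal D_\nu(I)$ for the set in (3.7), and $\omega_\nu:=q_\nu\cdot\{\cdot,\cdot\}$.

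### 5.1. Proof of 1)

Let $t$ be a Lebesgue point of $\Pi$ and $\varpi$, and a density point of some $E_R$ containing it. Take $w_1,w_2\in V(t)$ of norm at most $1/R$. Let $\dot y$ equal $w_1,w_2,-w_1,-w_2$ on the four quarters of $[0,1]$.

Use (3.6) with $E=E_R$, $\rho=t$ and $N=n'+1$, choosing $c$ with $\sum c_j^2=1$ so that $v$ is closed. As $\ell\to0$,
$$\mathcal Q(v)=\tfrac1{16}\ell^2\{X_tw_1,X_tw_2\}+o(\ell^2),\qquad\gamma(v)\le M\ell^2 .$$
Choose $\ell$ with $M\ell^2=\sigma$. Take the path $\sqrt\alpha\,v$, with the indicator of $E_R\cap[t,t+N\ell]$ as weight. It shows that $\mathcal Q(v)/\sigma\in\mathcal D_\nu(I)$ for a fixed compact neighbourhood $I$ of $t$.

By (3.7) and (3.2), $p(t)\cdot[g_{w_1},g_{w_2}]\le0$. Exchanging $w_1$ and $w_2$ gives equality. ∎

### 5.2. Proof of 2)

**Step 1: the space $\mathbb F$.** Let $\mathcal U_\nu$ be the space of bounded measurable $v$ with $v(s)\in V(s)$ that vanish outside $E_\nu$. For an interval $I$, let $\mathbb Y(I)$ be the space of the vectors $\int_IX_sv\,ds$ with $v\in\bigcup_\nu\mathcal U_\nu$. The spaces $\mathbb Y([a,s])$ and $\mathbb Y([s,b])$ are monotone in $s$, hence locally constant outside a finite set $S'$.

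Given $J$, choose $[t_-,t_+]\subset\,]a,b[\,\setminus S'$ containing $J$ in its interior, and put $\mathbb F:=\mathbb Y([t_-,t_+])$. Differentiation of integrals gives $X_sV(s)\subseteq\mathbb F$ for a.e. $s\in[t_-,t_+]$.

By the choice of $S'$, the space $\mathbb F$ lies in both $\mathbb Y([a,t_-])$ and $\mathbb Y([t_+,b])$. As dimensions are finite, there are $I=[a',b']\subset\,]a,b[$ and $\nu_0$ with the following property:

$(\ast)$ Each $\zeta\in\mathbb F$ equals $\int Xv$ for some $v\in\mathcal U_{\nu_0}$ with $\|v\|_\infty\le M|\zeta|$ supported in $[a',t_-]$, and also for such a $v$ supported in $[t_+,b']$.

**Step 2: a quadratic inequality.** Let $v\in\mathcal U_\nu$ be closed and supported in $I$, with $\|v\|_\infty\le\kappa^2$ and $\gamma(v)\le\sigma$. By (3.5), the path $\sqrt\alpha\,v$ and the weight $\nu\kappa^2\mathbf 1_{E_\nu\cap I}$ show that $\mathcal Q(v)/\sigma\in\mathcal D_\nu(I)$. Since $\sigma/\kappa^4=\varepsilon^{5/2}$, homogeneity and (3.7) give
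$$q_\nu\cdot\mathcal Q(v)\le\nu^{-1}\big(\gamma(v)+\varepsilon^{5/2}\|v\|_\infty^2\big) \tag{5.1}$$
for every closed $v\in\mathcal U_\nu$ supported in $I$.

Divide $I$ into $O(1/\varepsilon)$ *cells* $I_i=\,]s_{i-1},s_i]$ with $\int_{I_i}\varpi\le\varepsilon$. For each cell consider the bounded set
$$\Big\{\int_{I_i}Xv:\ v\in\mathcal U_\nu,\ \|v\|_\infty\le1\Big\}.$$
Choose in it a basis of its span whose volume is at least half the supremum of such volumes. By Cramer's rule, every element of the set has coordinates of modulus at most $2$ in this basis. Let $v_{i,1},\dots,v_{i,n'}$ be controls bounded by $1$ and supported in $I_i$ that produce the basis, completed by zeros if necessary.

Consider the variations $v=\sum c_{i,k}v_{i,k}$, and write $c_i:=(c_{i,k})_k$. There are $O(1/\varepsilon)$ coefficients. By (5.1), Lemma 3.2(c) applies to the form $q_\nu\cdot\mathcal Q-\gamma/\nu$ on the subspace of closed variations. In addition,
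$$\gamma(v)\le\sum_i\big(2\varepsilon|Y(s_{i-1})|^2+M\varepsilon^3|c_i|^2\big).$$
We thus obtain numbers $m_i\ge0$ with $\sum m_i=O(\varepsilon^2/\nu)$ for which the quantities
$$H_i:=\int_{I_i}\omega_\nu(Y,\dot Y)\,ds-\frac{4\varepsilon}\nu|Y(s_{i-1})|^2-m_i|c_i|^2$$
satisfy
$$\sum_iH_i\le0\qquad\text{whenever }\textstyle\sum c_{i,k}v_{i,k}\text{ is closed}. \tag{5.2}$$

**Step 3: value functions.** For $s_i\in[t_-,t_+]$ and $\zeta\in\mathbb F$, let $P_i(\zeta)$ be the supremum of $\sum_{j\le i}H_j$ over all $c_1,\dots,c_i$ with $Y(s_i)=\zeta$.

On each cell, a control given by $(\ast)$ can be replaced by a combination of the $v_{j,k}$ with the same integral $\int_{I_j}Xv$ and with coefficients $O(|\zeta|)$. The first control in $(\ast)$ then gives $P_i(\zeta)\ge-M|\zeta|^2$. The second one, with its sign changed, closes any competitor, so (5.2) gives $P_i(\zeta)\le M|\zeta|^2$.

The supremum of a quadratic form over the fibres of a linear map, when finite, is a quadratic form. Hence the $P_i$ are uniformly bounded quadratic forms on $\mathbb F$.

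From now on we consider only cells contained in $[t_-,t_+]$. On $\mathbb F$ define
$$\Delta_i:=P_i-P_{i-1}+\frac{4\varepsilon}\nu|\cdot|^2,\qquad\beta_i(\zeta,\zeta'):=2P_i(\zeta,\zeta')-\omega_\nu(\zeta,\zeta').$$
Let $Y$ start from $\zeta\in\mathbb F$ at time $s_{i-1}$ and be driven by $\sum_kc_{i,k}v_{i,k}$. The definition of $P_i$ implies $P_i(Y(s_i))\ge P_{i-1}(\zeta)+H_i$, that is,
$$0\le\Delta_i(\zeta)+\int_{I_i}\beta_i(Y,\dot Y)\,ds+m_i|c_i|^2. \tag{5.3}$$
Taking $c_i=0$ gives $\Delta_i\ge0$. So the numbers $\mu_i:=\operatorname{tr}\Delta_i+m_i/\varepsilon^2$ are nonnegative, and $\sum\mu_i=O(1)$ by telescoping.

**Step 4: the main estimate.** We claim that
$$b_i:=\sup\Big\{\int_{I_i}\|\beta_i(\cdot,X_sv(s))\|\,ds:\ v\in\mathcal U_\nu,\ \|v\|_\infty\le1\Big\}\le M\varepsilon\mu_i. \tag{5.4}$$
Take $v$ realizing at least half of $b_i$. Some vector $\zeta$ of an orthonormal basis of $\mathbb F$ satisfies $\int_{I_i}|\beta_i(\zeta,Xv)|\ge b_i/(2n')$. Change the sign of $v$ pointwise so as to remove the absolute value, and expand $\int_{I_i}Xv$ in the basis of Step 2. We find $w=\pm v_{i,k}$ with
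$$\beta_i\Big(\zeta,\int_{I_i}Xw\Big)\le-\frac{b_i}{4n'^2}.$$
Apply (5.3) with the control $w$ and the initial point $r\zeta$, where $r>0$. Since $|Y-r\zeta|\le M_1\varepsilon$ on $I_i$, with $M_1:=1+\max\|X_s\|$, we get
$$0\le r^2\operatorname{tr}\Delta_i-\frac{rb_i}{4n'^2}+M_1\varepsilon b_i+m_i .$$
The choice $r=8n'^2M_1\varepsilon$ proves (5.4).

**Step 5: the limit.** Put $W^\nu_s:=P_i$ for $s\in I_i$. These families are bounded, and they differ from nondecreasing families by $O(1/\nu)$. By Helly's theorem, a subsequence converges pointwise on $J$ to a nondecreasing family $W$. We keep this subsequence from now on.

By (5.4), $\sum b_i\to0$. Testing with $v=\mathbf 1_{E_\nu}\Pi\mathbf e_k$ for $k=1,\dots,m$, and using dominated convergence, we obtain (3.8). ∎

We record one more consequence of (5.4). Let $v\in\mathcal U_\nu$ be any closed variation supported in an interval $J'\subseteq J$. On $I_i$ we have $\omega_\nu(Y,\dot Y)=\frac d{ds}P_i(Y)-\beta_i(Y,\dot Y)$. Summing by parts and using $P_i-P_{i-1}\le\Delta_i$, we get
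$$2q_\nu\cdot\mathcal Q(v)\ge-\sum_i\Delta_i(Y(s_{i-1}))-M\varepsilon\|v\|_\infty\|Y\|_\infty\sum_{I_i\cap J'\ne\emptyset}\mu_i. \tag{5.5}$$

### 5.3. Proof of 3)

For $R\in\mathbb N$ and $w\in\mathbb Q^m$ let $E_{R,w}:=\{s\in E_R:\bar u(s)+\Pi(s)w\in K_R\}$. Almost every $t$ in the interior of $J$ has the following properties:

- $W$ is differentiable at $t$, and $X_tV(t)\subseteq\mathbb F$;
- $t$ is a Lebesgue point of $\Pi$ and $\varpi$;
- $t$ is a density point of every $E_{R,w}$ containing it.

Fix such a $t$, and suppose that a cycle $y$ violates (3.9). Call the left side $L$ and the right side $\Gamma$, so that $0\le L<\Gamma$. Fix $L'\in\,]L,\Gamma[$.

**Step 1: admissibility.** The convex set $(K-\bar u(t))\cap V(t)$ is a neighbourhood of $0$ in $V(t)$. After multiplying $y$ by a factor slightly smaller than $1$, which preserves $L<L'<\Gamma$, we may assume that $\dot y$ ranges in a compact subset of its interior.

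This compact set lies in the convex hull of finitely many $w\in\mathbb Q^m$ with $\bar u(t)+\Pi(t)w\in K$. For large $R$, the point $t$ belongs to all the corresponding sets $E_{R,w}$. Their intersection $E$ has density $1$ at $t$.

Choose $\tau\in\,]0,1[$ with $\tau\|\dot y\|_\infty\le1/R$ and $(1-3\tau)\Gamma>L'$. Then fix $N\ge(n'+2)/\tau^2$. Every variation (3.6) with $c\in[-\tau,1]^N$ belongs to $\mathcal U_\nu$ and satisfies $\bar u+v\in K_R$ on $E$.

**Step 2: good blocks.** Let $\chi\in\,]0,1[$, to be fixed below, and put $\ell:=\varepsilon/\chi$. For $\rho\in[t,t+h]$ let $J_\rho:=[\rho,\rho+N\ell]$, and define the nonnegative numbers
$$a_j(\rho):=\frac1\ell\sum_{i:\ s_{i-1}-\rho\in[(j-1)\ell,j\ell[}\Delta_i\Big(X_ty\Big(\frac{s_{i-1}-\rho}\ell\Big)\Big),\qquad\bar\mu(\rho):=\frac1\ell\sum_{I_i\cap J_\rho\ne\emptyset}\mu_i,$$
$$d(\rho):=\frac1\ell\int_{J_\rho}\big(\|\mathbf 1_E(s)\Pi(s)-\Pi(t)\|+|\varpi(s)-\varpi(t)|\big)\,ds .$$
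The sum of the forms $\Delta_i$ over the cells meeting $[t,t+h+N\ell]$ is at most $W^\nu_{t+h+h^2}-W^\nu_{t-h^2}+O(1/\nu)$. As $\nu\to\infty$, this bound tends to $h\dot W_t+o(h)$. Recall also that $\sum m_i/\varepsilon^2\to0$.

Average over $\rho\in[t,t+h]$, and let first $\nu\to\infty$ and then $h\to0$. By Fubini's theorem, the upper limits of the means of $a_j$, $\bar\mu$ and $d$ are at most $L$, $(N+1)\operatorname{tr}\dot W_t$ and $0$ respectively.

By Markov's inequality there are constants $M_0,\pi_0>0$, independent of $\chi$, with the following property. For small $h$ and large $\nu$, the set of $\rho\in[t,t+h]$ such that
$$\sum_ja_j(\rho)\le NL',\qquad\bar\mu(\rho)\le M_0,\qquad d(\rho)\le\chi \tag{5.6}$$
has measure at least $\pi_0h$. We call the corresponding blocks *good*. We also take $h$ so small that $X$ and $G$ oscillate by at most $\chi$ on $[t,t+2h]\subseteq J$, and $\nu$ so large that $|q_\nu-q|\le\chi$.

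**Step 3: the gain on a good block.** On a good block take the closed variation (3.6) whose coefficients are given by Lemma 3.2(a) with $a_j=a_j(\rho)$. In this step the implied constants are independent of $\chi$, $h$, $\rho$ and $\nu$. On the $j$-th part of the block,
$$Y(s)=\ell\Big(c_jX_ty\Big(\frac{s-\rho}\ell\Big)+O(\chi)\Big).$$
Hence $\gamma(v)\le M_2\ell^3$ for a constant $M_2$. By (3.4),
$$2q_\nu\cdot\mathcal C(v)=\ell^3\Big(\Gamma\sum c_j^3+O(\chi)\Big).$$
By (5.5), (5.6) and $\varepsilon=\chi\ell$,
$$2q_\nu\cdot\mathcal Q(v)\ge-\ell^3\Big(\sum c_j^2a_j+O(\chi)\Big).$$
Lemma 3.2(a) now yields
$$2q_\nu\cdot\mathcal J(v)\ge\ell^3\Big(\tau N\big((1-3\tau)\Gamma-L'\big)-O(\chi)\Big).$$
Fix $\chi$ small enough, and then $h$. There is $\delta_0>0$ such that $q_\nu\cdot\mathcal J(v)\ge\delta_0\ell^3$ on every good block, for all large $\nu$.

**Step 4: the contradiction.** There are at least $\pi_0h/(2N\ell)$ pairwise disjoint good blocks, a number of order $\varepsilon^{-1}$. Select $k:=\lfloor\sigma/(M_2\ell^3)\rfloor$ of them, a number of order $\varepsilon^{-1/4}$. Let $v^1,\dots,v^k$ be their variations.

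Apply Lemma 3.2(b) to the vectors $\mathcal J(v^j)$, and set
$$v_\alpha:=\sum_j\sqrt{\alpha_j(\alpha)}\,v^j,\qquad z:=\sigma^{-1}\sum_j\mathcal J(v^j).$$
Then $\gamma(v_\alpha)\le\sigma$, and by (3.5)
$$\mathcal J(v_\alpha)-\alpha\sigma z=\sum_j\big(\alpha_j^{3/2}-\alpha_j\big)\mathcal C(v^j)=O(\ell^3)=O(\kappa^4\sigma).$$
As weight take the indicator of the part of $E$ covered by the selected blocks. Its integral is $O(\varepsilon^{3/4})$, hence at most $\kappa$. Thus $z\in\mathcal D_\nu(J)$. But $q_\nu\cdot z\ge\delta_0/(2M_2)$ for large $\nu$, contrary to (3.7). ∎

## 6. Proof of Theorem 2.3

### 6.1. Tools for set separation

**Definition 6.1.** A set $C$ is a *Boltyanski approximating cone* to $\mathfrak T$ at $\bar x(T)$ if there are a convex cone $C'$ in some Euclidean space, a linear map $L$ with $LC'=C$, and a continuous map $\Theta$ from a neighbourhood of $0$ in $C'$ into $\mathfrak T$, such that $\Theta(k)=\bar x(T)+Lk+o(|k|)$.

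If $D\Psi(\bar x(T))\ge0$ on $C$, the theorem holds with $p=0$ and $\lambda=1$. We therefore assume that $D\Psi(\bar x(T))c_*<0$ for some $c_*=Lk_*$ with $k_*\in C'$. Put
$$C_0:=\{c\in C:D\Psi(\bar x(T))c\le0\},\qquad\mathcal G:=\{D\mathcal E(\bar u)(u-\bar u):u\in L^1([0,T],U)\}\cup(-C_0).$$

We use two results from combinatorial convexity.

- **Bárány's theorem** [5]. If a point of $\mathbb R^n$ lies in the convex hull of each of $n+1$ sets, then it is a convex combination of $n+1$ points, one from each set.
- **Alon's theorem** [3]. Consider a finite family of nonempty subsets of $\mathbb R$, each a union of at most $d$ compact intervals. If no $k+1$ of them are pairwise disjoint, then some set of at most $2d^2k$ points meets all of them.

By compactness, the second result also holds for infinite families of such subsets of $[0,T]$.

### 6.2. Finitely many variations

Let $d:=2n(n+1)$.

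**Proposition 6.2.** *Let $R\in\mathbb N$, $\delta>0$, and let $\mathcal G'\subseteq\mathcal G$ be finite. If $\kappa$ is small enough and $0<\sigma\le\kappa$, there are a unit covector $q$ and a set $S_0\subset[0,T]$ of at most $2d^3$ points such that*
$$q\cdot z\le\delta\qquad\forall z\in\mathcal G'\cup\bigcup_{I\cap S_0=\emptyset}\mathcal D(I;R,\kappa,\sigma).$$

*Proof.* Call a family of at most $d$ compact intervals *rich* if the convex hull of $\mathcal G'$ and of the corresponding sets $\mathcal D(I;R,\kappa,\sigma)$ contains the $2n$ points $\pm\delta\mathbf e_l$. We claim that, for small $\kappa$, there are no $d$ rich families whose unions are pairwise disjoint. In particular, the empty family is not rich.

Granting the claim, Alon's theorem gives a set $S_0$ that meets the union of every rich family. By Carathéodory's theorem, the convex hull of the set in the statement then misses one of the points $\pm\delta\mathbf e_l$. Separating it from that point gives $q$.

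Suppose that the claim fails. Assign $n+1$ of the $d$ families to each point $\pm\delta\mathbf e_l$ and apply Bárány's theorem. We obtain vectors $z_1,\dots,z_d$, one for each family. Splitting coordinates into positive and negative parts, we get continuous maps $\alpha_j:[-1,1]^n\to[0,1]$ with
$$\sum_j\alpha_j(e)z_j=\delta e .$$
The indices fall into three classes:

- $j\in\mathcal I_1$: $z_j\in\mathcal D(I_j;R,\kappa,\sigma)$, with path $v^j_\alpha$ and weight $\theta_j$, the intervals $I_j$ being pairwise disjoint;
- $j\in\mathcal I_2$: $z_j=D\mathcal E(\bar u)(u_j-\bar u)$;
- $j\in\mathcal I_3$: $z_j=-Lk_j$ with $k_j\in C'$ and $Lk_j\in C_0$.

The $u_j$ and $k_j$ are taken from a finite list fixed with $\mathcal G'$. Define
$$v_e:=\sum_{\mathcal I_1}v^j_{\alpha_j(e)},\qquad u_e:=\Big(1-\sigma\sum_{\mathcal I_2}\alpha_j(e)\Big)(\bar u+v_e)+\sigma\sum_{\mathcal I_2}\alpha_j(e)u_j,$$
$$\Theta_e:=\Theta\Big(\sigma r_0k_*+\sigma\sum_{\mathcal I_3}\alpha_j(e)k_j\Big)\in\mathfrak T,\qquad r_0:=\frac\delta{4|c_*|}.$$
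The variation $v_e$ is closed, with $\|v_e\|_\infty\le2R$, $\|v_e\|_1\le2Rd\kappa$ and $\gamma(v_e)\le d\sigma$. Lemma 4.1, the additivity of $\mathcal J$ and the continuous differentiability of $\mathcal E$ give
$$\mathcal E(u_e)=\bar x(T)+\sigma\sum_{\mathcal I_1\cup\mathcal I_2}\alpha_j(e)z_j+o(\sigma).$$
Here the remainder divided by $\sigma$ tends to $0$ with $\kappa$, uniformly in all the choices made. For small $\kappa$ we therefore have
$$|\mathcal E(u_e)-\Theta_e-\sigma\delta e|\le\sigma\delta/2,\qquad\Psi(\Theta_e)<\Psi(\bar x(T)). \tag{6.1}$$

It remains to pass to $U$-valued controls. With $\theta:=\sum\theta_j$, write $\bar u+v_e=(1-\theta)\bar u+\theta w_e$, where $w_e\in K_R$ on $\{\theta>0\}$. By a partition of unity, the identity of $K_R$ is a uniform limit of maps $w\mapsto\sum_k\varphi_k(w)w_k$. Here the $w_k$ are finitely many points of $U$ with $|w_k|\le R+1$, and the $\varphi_k\ge0$ are continuous with sum $1$.

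Substitute such an approximation for $w_e$. Then $u_e$ takes the form required in Lemma 4.2, with $r=O(\kappa)$. We obtain a continuous family of $U$-valued controls $\tilde u_e$ such that
$$\|\tilde u_e-\bar u\|_1=O(\kappa),\qquad|\mathcal E(\tilde u_e)-\Theta_e-\sigma\delta e|\le\sigma\delta .$$
The map $e\mapsto e-(\mathcal E(\tilde u_e)-\Theta_e)/(\sigma\delta)$ sends the cube into itself, so it has a fixed point by Brouwer's theorem. At that point $\mathcal E(\tilde u_e)=\Theta_e\in\mathfrak T$. By (6.1), this contradicts local minimality when $\kappa$ is small. ∎

### 6.3. Infinitely many variations

Choose finite sets $\mathcal G_\nu$ increasing to a dense subset of $\mathcal G$. Apply Proposition 6.2 with $R=\nu$, $\delta=1/\nu$, $\mathcal G'=\mathcal G_\nu$, a sufficiently small $\kappa_\nu\le\nu^{-2}$, and $\sigma_\nu=\kappa_\nu^{44}$. We get unit covectors $q_\nu$ and exceptional sets, which we list as $2d^3$-tuples.

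Along a subsequence, $q_\nu\to q$ and the tuples converge to one whose entries form a finite set $S_\infty$. Then $q\le0$ on $\mathcal G$, and Theorem 3.3 applies on each component of $]0,T[\,\setminus S_\infty$. Put $p(t):=q\,\Phi(t)$.

**Proof of i)–iv).** Properties i) and ii) are immediate. Since $q\ge0$ on $C_0$ and $D\Psi(\bar x(T))c_*<0$, the convex multiplier rule gives $\lambda\ge0$ with $q+\lambda D\Psi(\bar x(T))\ge0$ on $C$. This is iii).

Next, $\int_0^Tp\cdot g_{u-\bar u}\le0$ for every control $u$. Let $u$ equal a point of a countable dense subset of $U$ on an interval, and $\bar u$ elsewhere. Differentiation gives iv).

**Proof of vi).** Put $\phi(s)w:=p(s)\cdot g_w$ and, when $K_R\ne\emptyset$, $h_R(s):=\max_{w\in K_R}\phi(s)w$. These functions are absolutely continuous, and $\dot\phi(t)w=p(t)\cdot[F_t,g_w]$ for a.e. $t$. Fix $t\in\,]0,T[$ at which this identity and iv) hold and all $h_R$ are differentiable.

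If $v\in V(t)$, then for suitable $\delta$ and $R$ both points $w_\pm=\bar u(t)\pm\delta v$ maximize $\phi(t)$ on $K_R$. The nonnegative functions $h_R-\phi\,w_\pm$ vanish at $t$. Hence $\dot\phi(t)w_+=\dot h_R(t)=\dot\phi(t)w_-$, and so $\dot\phi(t)v=0$.

**Proof of v) and vii)–ix).** In the $C^1$ case, v) is part 1) of Theorem 3.3.

In the $C^2$ case, let $S$ be the union of $S_\infty$ and of the sets $S'$ of the components. Choose countably many compact intervals $J\subset\,]0,T[\,\setminus S$ such that every compact interval in $]0,T[\,\setminus S$ lies in the interior of one of them. Let $\Lambda$ consist of the Lebesgue points $t\in\,]0,T[\,\setminus S$ of $\Pi$ at which (3.3) holds and, for each chosen $J$ containing $t$, the family $W$ is differentiable and the conclusions of 2) and 3) hold.

Let $s,t\in J\cap\Lambda$, $v\in V(t)$ and $w\in V(s)$. By (3.8),
$$\omega(X_tv,X_sw)=2W_s(X_tv,X_sw),\qquad\omega(X_sw,X_tv)=2W_t(X_tv,X_sw).$$
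Subtracting gives $\omega(X_tv,X_sw)=(W_s-W_t)(X_tv,X_sw)$. By (3.2), it follows that
$$p(t)\cdot[g_v,g_w]=(W_s-W_t)(X_tv,X_sw)-\omega\big(X_tv,(X_s-X_t)w\big). \tag{6.2}$$
For $s=t$ this is v). For general $s$ it gives vii), with $\mu(s)$ a large multiple of $\operatorname{tr}W_s+\int_0^s\|\dot X_r\|\,dr$.

Now apply (6.2) to $s_k,w_k$ as in viii), and divide by $s_k-t$. By (3.3), the limit exists and equals
$$\mathcal R_t(v,w)=\dot W_t(X_tv,X_tw)-p(t)\cdot[g_v,[F_t,g_w]].$$
Since $t$ is a Lebesgue point of $\Pi$, such sequences exist for every $w\in V(t)$, so $\mathcal R_t$ is unique. This proves viii).

Finally, $\mathcal L_t(v,w)=\dot W_t(X_tv,X_tw)$ is symmetric and nonnegative, and (2.1) is (3.9). This proves ix) and completes the proof of Theorem 2.3. ∎

**Remark 6.3 (Possible extensions).** Theorem 2.3 concerns two-sided directions only, so its higher order conditions are void when $\bar u(t)$ is an extreme point of $K$. It also makes no use of the curvature of $K$ across the face. In Example 2.7 the effect of that curvature depends on $N$, and the range $0\le\alpha+\beta<2\beta^2/N$ is not decided here. A condition that includes such terms for arbitrary control sets is not addressed in this paper.
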